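# Sharp Adaptive Bandwidth Selection for Local Least Squares Regression of Odd Degree

Claude

*Autonomous unpublished manuscript*

Ruppert, Sheather, and Wand gave the relative rate $n^{-2/7}$ for a plug-in estimate of the optimal local linear bandwidth. We find the best accuracy that is possible when the smoothness is unknown, including its constant. We treat fits of odd degree $p$, a positive $C^2$ design density on an interval, identically distributed errors with four moments, and a mean function $m$ that is not a polynomial of degree at most $p$. One selector has relative error $O_P\{(\log n/n)^{(\beta-p)/(2\beta+1)}\}$ whenever $m^{(s)}\in L_q$, where $s\ge p+3$, $1<q\le\infty$, and $\beta=s-1/q$. Its leading constant involves the endpoint values of $m^{(p+1)}$ and the Fisher information of the unknown error law. If the errors have a log-density with bounded continuous second derivative, then any selector that improves this constant loses a power of $n$ at some infinitely differentiable $m$. For $m$ analytic in a known ellipse and errors with finite information, a second selector is asymptotically normal and efficient at the rate $(\log n)^{2p+1}n^{-1/2}$.

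KEY WORDS: Boundary effects; Exact constant; Fisher information; Local polynomial fitting; Optimal recovery; Relative rate of convergence.

## 1. INTRODUCTION

A local polynomial smoother needs a bandwidth, and the usual target is the bandwidth $h_{\rm MISE}$ that minimizes mean integrated squared error given the design. Ruppert, Sheather, and Wand (1995) introduced a widely used direct plug-in rule for local linear fits. Their main theoretical statement, their equation (11), is that its relative error is of order $n^{-2/7}$ when the mean function has four continuous derivatives. They also suggested that refinements would reach $n^{-1/2}$.

Later work concentrated on the exponent. Fan and Huang (1999) obtained the rates $n^{-2/7}$ and $n^{-2/5}$ for the selector of Fan and Gijbels (1995), with cubic and quintic pilot fits. Huang and Fan (1996) announced a root-$n$ rule, and Huang and Fan (1999) studied root-$n$ estimation of weighted integrals of squared derivatives. In density estimation more is known: Hall and Marron (1991) gave lower bounds, Fan and Marron (1992) found the best constant, and Cheng (1997) treated densities with boundaries. We know of no counterpart of the Fan–Marron constant for the regression criterion of Ruppert et al., which extends to the ends of the design interval.

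In this article we supply one. To first order, selecting the bandwidth of a degree $p$ fit turns out to be the same as estimating a linear combination of $m^{(p)}(0)$ and $m^{(p)}(1)$. Under the assumptions of Section 2, this leads to two results.

First, a single selector attains the best adaptive constant, locally, in every Sobolev class of integer order $s\ge p+3$ and exponent $q\in(1,\infty]$. It is not told the class, its radius, the design density, or the error law. The matching lower bound needs a smooth error density. For $p=1$ each of these rates is faster than $n^{-2/7}$. With a bounded fourth derivative the rate is $(\log n/n)^{1/3}$.

Second, for functions analytic in a known ellipse we obtain a normal limit with the smallest possible variance. Its normalization shows that, if $m^{(p+1)}$ is nonzero at an endpoint and the errors have finite information, no rule is locally uniformly root-$n$, even over analytic functions.

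Several of our tools are borrowed. Inserting a pilot fit into the exact criterion is due to Härdle, Hall, and Marron (1992) and Fan and Gijbels (1995), and our pilot is of the kind proposed by Nemirovskii (1985). The logarithmic cost of adaptation for linear functionals was found by Lepski (1990); see also Brown and Low (1996). Exact constants in Gaussian white noise are due to Lepski and Spokoiny (1997), Tsybakov (1998), and Klemelä and Tsybakov (2001). The last of these is closest to our treatment of the endpoint derivatives, and it too uses optimal recovery (Donoho 1994). Our use of intervals resembles that of Goldenshluger and Nemirovski (1997). Learning the score from a small subsample follows Bickel (1982); Young, Shah, and Samworth (2026) studied adaptation to the error law for the regression estimate itself. Efficiency at a nearly parametric rate on analytic classes appears, for example, in Golubev and Levit (1996).

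Section 2 gives the reduction to endpoint derivatives. Sections 3 and 4 construct preliminary estimates, Section 5 defines the selectors, and Section 6 states the main results. Section 7 concludes. All proofs are in the Appendix.

## 2. LOCAL LEAST SQUARES AND THE OPTIMAL BANDWIDTH

We observe independent pairs satisfying

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The $X_i$ have a density $f$ that is positive and twice continuously differentiable on its support $[0,1]$. The $\varepsilon_i$ are independent of the $X_i$ and identically distributed, with mean zero, variance $\sigma^2>0$, and finite fourth moment. Both laws are fixed and unknown. The kernel $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere, whose restriction to $[-1,1]$ is $C^2$. The Epanechnikov and biweight kernels qualify.

Fix an odd $p$, and write $r=p+1$ and $\lambda=\log n$. The letters $C$ and $c$ denote positive constants that may change between appearances.

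Let $\sum_iW_i(x;h)Y_i$ be the local least squares estimate of degree $p$ with bandwidth $h$. Its conditional MISE is

$$M(h;m,\sigma^2,f)=\int_0^1\Big[\Big\{\sum_iW_i(x;h)m(X_i)-m(x)\Big\}^2+\sigma^2\sum_iW_i(x;h)^2\Big]f(x)\,dx.\tag{2}$$

We set $M=\infty$ if the fit is undefined on a set of positive measure. All minimizations are over $0<h\le1/\lambda$, which expresses the usual requirement that $h\to0$. The target $h_{\rm MISE}$ is any minimizer of (2). A bandwidth that a definition leaves undefined is set to $1/\lambda$.

The two end strips of width $h$ can carry a share of order $h$ of the integrated squared bias. This is larger than the errors that we aim for, so we do not use an asymptotic formula for $h_{\rm MISE}$. Instead we study how the exact minimizer responds to its arguments. Put $\theta(m)=\int(m^{(r)})^2f$ and

$$\ell_m(u)=A_1u^{(p)}(1)-A_0u^{(p)}(0),\qquad A_x=\frac{2m^{(r)}(x)f(x)}{(2p+3)\theta(m)}.\tag{3}$$

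Let $\tilde h$ minimize $M(h;\tilde m,\tilde\sigma^2,\tilde f)$, where $\tilde f$ is a density on $[0,1]$. Write $e=\tilde m-m$ and $d=\|e^{(r)}\|_\infty$. Let $F$ and $\tilde F$ be the distribution functions of $f$ and $\tilde f$, and let $F_n$ be the empirical one. Suppose that, for a fixed $B$,

$$\begin{gathered}\|m\|_{C^{r+1}},\ \|\tilde m\|_{C^{r+1}},\ \|m^{(r+2)}\|_1,\ 1/\theta(m)\le B,\qquad d\le1/\lambda,\qquad|\tilde\sigma^2/\sigma^2-1|\le1/2,\\ \|F_n-F\|_\infty+\|\tilde F-F\|_\infty\le B(\lambda/n)^{1/2},\qquad\|\tilde f-f\|_\infty\le n^{-1/5}.\end{gathered}\tag{4}$$

Then for large $n$ both minimizers exist, and every choice of them satisfies

$$\log\frac{\tilde h}{h_{\rm MISE}}=-\ell_m(e)+O\Big\{\|e^{(p-1)}\|_\infty+n^{-1/(2r+1)}d+d^2+|\tilde\sigma^2-\sigma^2|+(\lambda/n)^{1/2}\Big\}.\tag{5}$$

This statement is deterministic and uniform under (4). The inserted quantities may therefore depend on the data in any way.

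## 3. PILOT ESTIMATION OF THE REGRESSION FUNCTION

Fix an integer $s\ge p+3$, an exponent $1<q\le\infty$, numbers $L,\eta>0$, and a function $m_0\in C^\infty[0,1]$, which may be zero. Define

$$\mathcal M=\{m_0+u:\ \|u^{(s)}\|_q\le L,\ \|u\|_\infty\le\eta\},\qquad\beta=s-1/q,\tag{6}$$

where $u^{(s-1)}$ is absolutely continuous. Note that $\beta>r+1\ge3$. The word *uniformly* will mean uniformly over $m\in\mathcal M$ with $\theta(m)\ge\theta_0$, for any fixed $\theta_0>0$. None of these parameters is used in the constructions.

From now on $\tilde f$ is the histogram of all the $X_i$ on $\lceil n^{1/4}\rceil$ equal bins. Call the first $n_1=\lfloor n/\lambda\rfloor$ pairs the pilot sample and the rest the main sample. Divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal cells. The *regressogram* of values attached to either sample is the step function formed by their cell averages. Let $\bar Y$ be the regressogram of $Y_i1(|Y_i|\le n^{1/6})$, $i\le n_1$.

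Call $u$ *feasible* if $|\int\phi(u-\bar Y)|\le\lambda^3n^{-1/2}$ whenever $\phi$ is an $L_2$-normalized Legendre polynomial of degree at most $\lambda$ on a dyadic interval of length at least $1/n$. For $k=\lceil\gamma\rceil-1$, let $\|u\|_{(\gamma)}$ be the maximum of $\|u\|_\infty,\dots,\|u^{(k)}\|_\infty$ and the Hölder constant of order $\gamma-k$ of $u^{(k)}$. This norm is nondecreasing in $\gamma$. Put

$$\Gamma=\{r+1+j/\lambda^2:\ j=1,\dots,\lfloor\lambda^3\rfloor\}.$$

The pilot $\tilde m$ is a feasible function with $\|\tilde m\|_{(\gamma)}\le\lambda$ for the largest possible $\gamma\in\Gamma$. To make the choice measurable, we search each ball along a fixed sequence that is dense in the supremum norm.

Uniformly, with probability $1-O(n^{-1})$,

$$\|\tilde m^{(j)}-m^{(j)}\|_\infty\le C\lambda^3n^{-(\beta-j)/(2\beta+1)},\qquad0\le j\le r+1.\tag{7}$$

## 4. VARIANCE AND SCORE ESTIMATION

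Let $R_i=Y_i-\tilde m(X_i)$, and let $\tilde\sigma^2$ be the mean of $R_i^2$ over the main sample.

The best constant depends on the Fisher information of the errors,

$$I=\sup\{E\psi'(\varepsilon)\}^2/E\psi(\varepsilon)^2\in(0,\infty],\tag{8}$$

where the supremum is over $\psi\in C_c^\infty(\mathbb R)$ with $E\psi'(\varepsilon)\neq0$. This is finite exactly when the errors have an absolutely continuous density $f_\varepsilon$ with $\int(f_\varepsilon')^2/f_\varepsilon<\infty$, and it then equals that integral (Huber 1964).

Fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $C_c^\infty(\mathbb R)$ for the $C^1$ norm. Write "ave" for an average over the pilot sample. Among $j\le\lambda$ with $\|\psi_j\|_{C^2}\le\lambda$, minimize

$$\{\operatorname{ave}\psi_j(R_i)^2+1/\lambda\}\big/\{\operatorname{ave}\psi_j'(R_i)\}^2.$$

Call the minimum $\hat\tau^2$, and put $\hat\psi=\psi_j/\operatorname{ave}\psi_j'(R_i)$ for the minimizing $j$. Let $\bar Z$ be the regressogram of

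$$Z_i=\tilde m(X_i)+\hat\psi(R_i),\qquad i>n_1.$$

Fix any $\tau>I^{-1/2}$. There is an event $\mathcal E$ of probability $1-O(n^{-1})$, determined by the design and the pilot sample, on which the following hold uniformly for large $n$. First, (7) and the second line of (4) hold, and $\lambda^{-3/2}\le\hat\tau\le\tau$. Next, conditionally on the design and the pilot sample, $E(\tilde\sigma^2-\sigma^2)^2=O(n^{-1})$. Finally, for each $\phi\in L_2$ with $\int\phi=0$,

$$\int\phi\bar Z=\int\phi m+\xi(\phi)+O(n^{-2/3}\|\phi\|_2).\tag{9}$$

Here $\xi(\phi)$ is conditionally a sum of independent centered terms, each bounded by $C\lambda^2n^{-2/3}\|\phi\|_2$, and

$$\operatorname{var}\xi(\phi)\le\{1+o(1)\}\,\hat\tau^2n^{-1}\int\phi^2/f.\tag{10}$$

The errors need not be symmetric.

## 5. BANDWIDTH SELECTION STRATEGIES

By (5), we can correct $\tilde h$ using a better estimate of the endpoint derivatives. Let $\hat\ell$ be the functional (3) with $\tilde m$ and $\tilde f$ in place of $m$ and $f$.

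Each $\gamma\in\Gamma$ can be written uniquely as $s_\gamma-1/q_\gamma$, with $s_\gamma$ an integer and $1<q_\gamma\le\infty$. Put

$$\alpha_\gamma=\frac{2(\gamma-p)}{2\gamma+1},\qquad\epsilon_\gamma=\hat\tau\Big\{\frac{2(1-\alpha_\gamma)\lambda}{n}\Big\}^{1/2},\qquad\delta_\gamma=\min\{1/3,\ \lambda n^{-1/(2\gamma+1)}\}.$$

For a function $u$ on $U_\gamma=[0,\delta_\gamma]\cup[1-\delta_\gamma,1]$, let $|u|_\gamma$ be the $L_{q_\gamma}(U_\gamma)$ distance from $u^{(s_\gamma)}$ to the functions that are constant on each of the two intervals. Define

$$\omega_\gamma=\sup\Big\{\hat\ell(u):\ \int_{U_\gamma}u^2\tilde f\le\epsilon_\gamma^2,\ |u|_\gamma\le1/\lambda\Big\}.\tag{11}$$

There is a $\phi_\gamma\in L_2(U_\gamma)$ such that, whenever $|u|_\gamma<\infty$,

$$\Big|\hat\ell(u)-\int\phi_\gamma u\Big|\le(\omega_\gamma-a_\gamma)\lambda|u|_\gamma,\qquad a_\gamma=\epsilon_\gamma\Big(\int\phi_\gamma^2/\tilde f\Big)^{1/2}\le\omega_\gamma.\tag{12}$$

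We take the one with the smallest $a_\gamma$. The choice $u=1$ shows that $\int\phi_\gamma=0$.

The second rule below is intended for functions analytic inside the ellipse $\mathcal D_\Lambda$ that has foci $0$ and $1$ and axes of total length $\Lambda>1$. It uses the orthonormal Legendre polynomials $P_k$ on $[0,1]$.

- **The adaptive selector $\hat h$**
  1. Find the minimizer $\tilde h$ of $M(h;\tilde m,\tilde\sigma^2,\tilde f)$.
  2. For each $\gamma\in\Gamma$, form the closed interval with center $T_\gamma=\int\phi_\gamma\bar Z$ and half-length $a_\gamma+\omega_\gamma/\lambda$.
  3. Start from $T=0$. Visit $\Gamma$ in decreasing order, each time replacing $T$ by the nearest point of the current interval.
  4. Return

$$\hat h=\tilde h\exp\{\hat\ell(\tilde m)-T\}.\tag{13}$$

- **The analytic selector $\hat h_\Lambda$**
  1. With $N=\lceil(\lambda+2\log\lambda)/(2\log\Lambda)\rceil$, compute $\tilde m_\Lambda=\sum_{k=1}^NP_k\int P_k\bar Z$.
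  2. Return the minimizer of $M(h;\tilde m_\Lambda,\tilde\sigma^2,\tilde f)$.

## 6. THEORETICAL PERFORMANCE

We measure the accuracy of a selector $\check h$ by

$$\mathcal R_n(\check h,m)=\big[E\min\{(\check h/h_{\rm MISE}-1)^2,\ 1\}\big]^{1/2}.$$

For the class (6), define

$$\alpha=\frac{2(\beta-p)}{2\beta+1},\qquad\rho_n=\Big(\frac{\log n}{n}\Big)^{\alpha/2},\qquad\frac1t=1-\frac\alpha2-\frac{1-\alpha}q.$$

Let $\kappa=\kappa(p,s,q)$ be the least constant in the Kolmogorov-type inequality

$$|v^{(p)}(0)|\le\kappa\,\|v\|_{L_2(0,\infty)}^{\alpha}\Big\{\inf_{b\in\mathbb R}\|v^{(s)}-b\|_{L_q(0,\infty)}\Big\}^{1-\alpha}.\tag{14}$$

The shift $b$ matters only when $q=\infty$. Put

$$\Omega(m)=\kappa\Big\{\sum_{x=0,1}\big|A_xf(x)^{-\alpha/2}\big|^t\Big\}^{1/t},\qquad C_*(m)=\Omega(m)L^{1-\alpha}\Big\{\frac{2(1-\alpha)}I\Big\}^{\alpha/2}.\tag{15}$$

Our main result has two parts, (16) and (18).

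*Under the assumptions on (1) and $K$, for every class (6) and every $\theta_0>0$,*

$$\mathcal R_n(\hat h,m)\le\{C_*(m)+o(1)\}\rho_n\tag{16}$$

*uniformly over $m\in\mathcal M$ with $\theta(m)\ge\theta_0$.*

Because $s$ is arbitrary, $\check h=\hat h$ satisfies

$$\mathcal R_n(\check h,m)\le n^{-1/2+o(1)}\quad\text{for each }m\in C^\infty[0,1]\text{ with }\theta(m)>0.\tag{17}$$

So does any selector that attains the rates $\rho_n$ on all the classes, whatever its constants.

*Suppose also that the errors have a positive density for which $(\log f_\varepsilon)''$ is bounded and continuous, and that $\theta(m_0)>0$. Then, for every $\eta>0$, every selector with property (17) satisfies*

$$\liminf_{n\to\infty}\ \rho_n^{-1}\sup_{m\in\mathcal M}\mathcal R_n(\check h,m)\ge C_*(m_0).\tag{18}$$

*This holds even if $\check h$ uses $f$, $f_\varepsilon$, and the parameters of $\mathcal M$.*

The extra condition covers normal and logistic errors, and Student errors with more than four degrees of freedom. By interpolation, $C_*(m)\to C_*(m_0)$ uniformly on $\mathcal M$ as $\eta\to0$. Hence (16) and (18) match, and $C_*(m_0)$ is the exact local constant. If $I=\infty$ or $m^{(r)}$ vanishes at both endpoints, (16) says that the error is $o(\rho_n)$.

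For local linear fits with a bounded fourth derivative, we have $\rho_n=(\log n/n)^{1/3}$ and

$$C_*(m)=\frac{2\kappa}{5\theta(m)}\Big(\frac{2L}{3I}\Big)^{1/3}\big\{|m''(0)|^{3/2}f(0)+|m''(1)|^{3/2}f(1)\big\}^{2/3}.$$

For $q=2$ the constant has a closed form. Kalyabin (2004) showed that the least $S$ in $v^{(p)}(0)^2\le S(\|v\|_2^2+\|v^{(s)}\|_2^2)$ on the half-line is

$$S=\Big\{\sin\frac{(2p+1)\pi}{2s}\Big\}^{-1}\prod_{j=1}^p\cot^2\frac{j\pi}{2s}.$$

Optimizing over dilations of $v$ gives $\kappa^2=S\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$.

We turn to analytic functions. Let $\mathcal A_\Lambda$ consist of the real functions on $[0,1]$ that have a bounded analytic extension to $\mathcal D_\Lambda$, with supremum norm $\|\cdot\|_\Lambda$ there. Put $\rho_n^*=(\log n)^{2p+1}n^{-1/2}$ and

$$V(m)=\frac{4\{m^{(r)}(0)^2f(0)+m^{(r)}(1)^2f(1)\}}{(2p+3)^2(2p+1)(p!)^2(2\log\Lambda)^{4p+2}\,\theta(m)^2I}.$$

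*Suppose that $I<\infty$, $m_0\in\mathcal A_\Lambda$, and $\theta(m_0)>0$. Along any sequence of mean functions with $\|m-m_0\|_\Lambda\to0$,*

$$(\hat h_\Lambda/h_{\rm MISE}-1)/\rho_n^*\ \to_D\ \mathcal N\{0,V(m_0)\}.\tag{19}$$

*For every selector $\check h$, every $\eta>0$, and every bounded, continuous, nondecreasing loss $w\ge0$,*

$$\liminf_{n\to\infty}\sup_{\|m-m_0\|_\Lambda\le\eta}E\,w\big(|\check h/h_{\rm MISE}-1|/\rho_n^*\big)\ge E\,w\big(|\mathcal N\{0,V(m_0)\}|\big).\tag{20}$$

## 7. CONCLUSION

In the classes studied here, the first-order error of bandwidth selection comes from the two ends of the design interval. The bandwidth itself depends on the errors only through $\sigma^2$, but the accuracy with which it can be estimated depends on $I$.

Our selectors are theoretical benchmarks. Their tuning sequences were chosen to simplify the proofs, and we make no claim about moderate sample sizes. We have not treated heteroscedastic errors, an unknown $\Lambda$, or the best constant for a single known Sobolev class when (17) is not required.

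## APPENDIX: DERIVATIONS

### Derivation of (5)

*Local moments.* Put $D=(\lambda/n)^{1/2}$, $\mathbf p(v)=(1,v,\dots,v^p)^T$, and

$$G_u(x,z)=\frac1{p!}\int_0^1(1-y)^pu^{(r)}\{x+y(z-x)\}\,dy.$$

Then $(z-x)^rG_u(x,z)$ is the Taylor remainder of $u$ at $x$. For a distribution $P$, define the local moment

$$\langle\chi,G\rangle(x)=h^{-1}\int\chi\{(z-x)/h\}G(x,z)\,dP(z).$$

With $\mathbf S=\langle\mathbf p\mathbf p^TK,1\rangle$ and $\mathbf e_1=(1,0,\dots,0)^T$, let

$$b_u=\mathbf e_1^T\mathbf S^{-1}\langle v^r\mathbf pK,G_u\rangle,\qquad\nu=\mathbf e_1^T\mathbf S^{-1}\langle\mathbf p\mathbf p^TK^2,1\rangle\mathbf S^{-1}\mathbf e_1.$$

For $P=F_n$ we have exactly

$$M(h;u,\varsigma,w)=\int\{h^{2r}b_u^2+\varsigma(nh)^{-1}\nu\}w.$$

We use this with $(u,\varsigma,w)$ equal to $(m,\sigma^2,f)$ or $(\tilde m,\tilde\sigma^2,\tilde f)$.

A dot denotes $h\,\partial/\partial h$. It acts on a local moment by replacing $\chi$ with $-(v\chi)'$. All the functions $\chi$ that occur, before or after this operation, have bounded variation and vanish outside $[-1,1]$. The functions $G=1,G_m,G_{\tilde m}$ are bounded in $C^1$.

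Collect these moments and their dotted versions in a vector $\mathbf y_P(x)$. Integration by parts gives $\|\mathbf y_{F_n}-\mathbf y_F\|_\infty\le CD/h$. Each entry of $\mathbf y_F$ has the form

$$\int\chi(v)G(x,x+hv)f(x+hv)1(0\le x+hv\le1)\,dv.\tag{A.1}$$

Inspect the integrand for fixed $v$. Uniformly in $h\le1/2$, it shows that $\mathbf y_F$ is bounded, has bounded variation in $x$, and is Lipschitz in $h$ as an element of $L_1[0,1]$. For $P=F$ the matrix $\mathbf S$ is uniformly positive definite, because the range of $v$ contains $[0,1]$ or $[-1,0]$.

*The case $P=F$.* Let $K_p=\mathbf e_1^T(\int\mathbf p\mathbf p^TK)^{-1}\mathbf pK$ and $\mu=\int v^rK_p/r!$. The number $-r!\mu$ is the value at zero of the monic orthogonal polynomial of degree $r$ for $K$. That polynomial is even and has simple zeros, so $\mu\ne0$.

Everywhere, $|b_u|+|\dot b_u|\le C\|u^{(r)}\|_\infty$. For $h\le x\le1-h$, (A.1) and $\int(v\chi)'=0$ give

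$$\begin{aligned}b_u(x)&=\int v^rK_p(v)G_u(x,x+hv)\,dv+O(h\|u^{(r)}\|_\infty),\\ \dot b_u(x)&=-\int\{v^{r+1}K_p(v)\}'G_u(x,x+hv)\,dv+O(h\|u^{(r)}\|_\infty).\end{aligned}\tag{A.2}$$

On the same range, $b_m=\mu m^{(r)}+O(h)$, $\nu=f^{-1}\int K_p^2+O(h)$, and $\dot b_m$ and $\dot\nu$ are $O(h)$.

*Location of the minimizers.* On $n^{-1/4}\le h\le1/\lambda$ we have $D/h\to0$. So both criteria equal

$$\{1+o(1)\}\Big\{\mu^2\theta(m)h^{2r}+\varsigma(nh)^{-1}\int K_p^2\Big\}$$

uniformly there. If $h<n^{-1/4}$, each window contains at most $Cn^{3/4}$ points. The weights sum to 1, so $M\ge cn^{-3/4}$, which exceeds the minimum on the former range.

Both minimizers therefore exist and have exact order $n^{-1/(2r+1)}$. Near them the integrand of $M$ is Lipschitz in $h$. For each $h$ it is differentiable at all but finitely many $x$. Hence $M$ is differentiable, and each minimizer solves

$$nh^{2r+1}\mathcal B=\varsigma\mathcal V,\qquad\mathcal B=\int(2rb_u^2+2b_u\dot b_u)w,\quad\mathcal V=\int(\nu-\dot\nu)w.\tag{A.3}$$

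*Removal of the design.* Both $\mathcal B$ and $\mathcal V$ have the form $\int\Phi(\mathbf y_{F_n})w$, where $\Phi$ has bounded first and second derivatives on the relevant set. The difference between this and $\int\Phi(\mathbf y_F)f$ is

$$\int\Phi(\mathbf y_F)(w-f)+\int\nabla\Phi(\mathbf y_F)^T(\mathbf y_{F_n}-\mathbf y_F)f+O(n^{-1/5}D/h+D^2/h^2).$$

The remainder is $O(D)$ because $h\ge cn^{-1/5}$. The first integral is $O(D)$ by integration by parts. The second is a finite sum of terms $\int\Psi\,d(F_n-F)$, with

$$\Psi(z)=\int\chi(v)Q(z-hv)G(z-hv,z)1(0\le z-hv\le1)\,dv$$

and $Q$ a component of $f\nabla\Phi(\mathbf y_F)$. Each $\Psi$ has uniformly bounded variation, so these terms are also $O(D)$.

Thus $\mathcal B$ and $\mathcal V$ are within $O(D)$ of their versions $\mathcal B_0(h;u)$ and $\mathcal V_0(h)$ for $P=F$ and $w=f$. These versions are Lipschitz in $h$, and

$$\mathcal B_0(h;m)=2r\mu^2\theta(m)+O(h),\qquad\mathcal V_0(h)=\int K_p^2+O(h).$$

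*Linearization.* Because $m^{(r)}f$ is Lipschitz, a translation of $x$ gives, for $|v|\le1$,

$$\int_h^{1-h}m^{(r)}(x)f(x)G_e(x,x+hv)\,dx=\frac1{r!}\int_0^1m^{(r)}fe^{(r)}+O(hd).$$

With (A.2), this yields

$$\mathcal B_0(h;\tilde m)-\mathcal B_0(h;m)=4r\mu^2\int m^{(r)}fe^{(r)}+O(hd+d^2).$$

Take logarithms in the two equations (A.3) and subtract. This gives

$$(2r+1)\log\frac{\tilde h}{h_{\rm MISE}}=\log\frac{\tilde\sigma^2}{\sigma^2}-\frac2{\theta(m)}\int m^{(r)}fe^{(r)}+O(\tilde hd+d^2+D+|\tilde h-h_{\rm MISE}|).$$

The last term is $O\{\tilde h|\log(\tilde h/h_{\rm MISE})|\}$. Moving it to the left changes the remainder only by terms already listed in (5). Finally, two integrations by parts give

$$\int m^{(r)}fe^{(r)}=[m^{(r)}fe^{(p)}]_0^1+O(\|e^{(p-1)}\|_\infty).$$

This proves (5).

### Derivation of (7), (9), and (10)

*The design.* Each exceptional event in this derivation has probability $O(n^{-1})$, and $\mathcal E$ is the complement of their union. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F_n-F\|_\infty\le D$. This implies the second line of (4) for the histogram.

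Consider either sample, of size $n'$. By the Chernoff bound, the count $N_J$ in every cell $J$ is $\{1+O(n^{-1/8})\}n'\int_Jf$. Integrating a regressogram against $\phi$ assigns the weight $w_i=N_J^{-1}\int_J\phi$ to an observation in $J$. The Cauchy–Schwarz inequality gives

$$\sum w_i^2\le\frac{1+o(1)}{n'}\int\frac{\phi^2}f,\qquad\max|w_i|\le\frac{Cn^{1/3}}{n'}\|\phi\|_2,\qquad\sum|w_i|\le\|\phi\|_2.\tag{A.4}$$

Also, $\sum w_i=\int\phi$ and $\sum w_im(X_i)=\int\phi m+O(n^{-2/3}\|\phi\|_2)$.

*The pilot.* By the fourth moment condition, truncation changes the mean of $Y_i$ by $O(n^{-1/2})$. For a test function $\phi$, the centered part of $\int\phi\bar Y$ has variance $O(\lambda/n)$ and summands $O(\lambda n^{-1/2})$. Bernstein's inequality gives

$$P\Big\{\Big|\int\phi(m-\bar Y)\Big|>\tfrac12\lambda^3n^{-1/2}\Big\}\le2\exp(-c\lambda^2).$$

There are $O(n\lambda)$ test functions. So we may assume that $m$, and every function sufficiently close to it, is feasible.

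Let $\gamma_0$ be the largest point of $\Gamma$ not exceeding $\beta$. Since $\|m\|_{(\beta)}\le C$ on $\mathcal M$, the definition of the pilot gives $\|e\|_{(\gamma_0)}\le2\lambda$. Take a dyadic interval $J$ of length $g\asymp n^{-1/(2\beta+1)}$, so that $g^{\gamma_0}\le Cg^\beta$. Let $Q$ be a Taylor polynomial of $e$ on $J$, of degree $\lceil\gamma_0\rceil-1\ge r+1$.

On $J$ we have $|e^{(j)}-Q^{(j)}|\le C\lambda g^{\beta-j}$. Feasibility of $m$ and $\tilde m$ then gives $\|Q\|_{L_2(J)}\le C\lambda^3n^{-1/2}$. By equivalence of norms on polynomials, $|Q^{(j)}|\le C\lambda^3n^{-1/2}g^{-j-1/2}$ on $J$. This proves (7).

In particular, $\|e\|_\infty\le n^{-3/7}$ for large $n$. Expanding $R_i^2=\{\varepsilon_i-e(X_i)\}^2$ now gives the claim about $\tilde\sigma^2$.

*The score.* By Hoeffding's inequality and the bound on $\|e\|_\infty$, the averages of $\psi_j'(R_i)$ and $\psi_j(R_i)^2$ are within $n^{-2/5}$ of $E\psi_j'(\varepsilon)$ and $E\psi_j(\varepsilon)^2$, for every admitted $j$. By (8), some fixed $j$ has $E\psi_j^2/(E\psi_j')^2<\tau^2$. Hence $\lambda^{-3/2}\le\hat\tau\le\tau$ eventually.

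The selected $j$ then has $|\operatorname{ave}\psi_j'(R_i)|\ge\tau^{-1}\lambda^{-1/2}$. Consequently $\|\hat\psi\|_{C^2}\le\lambda^2$. Holding $\hat\psi$ fixed, for $|y|\le n^{-3/7}$ we obtain

$$E\hat\psi'(\varepsilon-y)=1+O(\lambda n^{-2/5}),\qquad E\hat\psi(\varepsilon-y)^2\le\hat\tau^2.\tag{A.5}$$

In the second bound the added $1/\lambda$ absorbs the estimation error. Taylor expansion gives

$$EZ_i=m(X_i)+E\hat\psi(\varepsilon)+O(n^{-2/3}).$$

The constant $E\hat\psi(\varepsilon)$ drops out when $\int\phi=0$. With $\xi(\phi)=\sum w_i(Z_i-EZ_i)$, statements (9) and (10) follow from (A.4) and (A.5).

### Derivation of (12)

We use the following bound, valid for each integer $k\ge1$ and each real $b$:

$$|b|+\max_{j<k}|v^{(j)}(0)|\le C_k\big(\|v\|_{L_2[0,1]}+\|v^{(k)}-b\|_{L_1[0,1]}\big).\tag{A.6}$$

To prove it, subtract from $v$ the $k$-fold primitive of $v^{(k)}-b$. What remains is a polynomial of degree at most $k$, whose coefficients are controlled by its $L_2$ norm. After rescaling, (A.6) shows that $\kappa$ and $\omega_\gamma$ are finite.

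Map $u$ to the pair $(u,u^{(s_\gamma)})$. The first component lies in $L_2(U_\gamma,\tilde f)$, and the second in $L_{q_\gamma}(U_\gamma)$ modulo the piecewise constants. Give the product the norm $\max(\|\cdot\|/\epsilon_\gamma,\ \lambda\|\cdot\|)$. On the image, $\hat\ell$ has norm $\omega_\gamma$. Extend it by the Hahn–Banach theorem, and write the first component of the extension as $u\mapsto\int\phi_\gamma u$. The dual of a maximum norm is the sum of the dual norms. The first of these is $a_\gamma$, so the second is $\omega_\gamma-a_\gamma$, as required.

### Derivation of (16)

Fix $L'>L$ and $\tau>I^{-1/2}$, and put $c'=(L')^{1-\alpha}\{2(1-\alpha)\tau^2\}^{\alpha/2}$. We work on $\mathcal E$, conditionally on the design and the pilot sample. All bounds are uniform.

*Reduction to $T$.* The coefficients of $\hat\ell-\ell_m$ are $O(d+n^{-1/5})$. By (7) and $\beta>r+1$, each of

$$\|e^{(p-1)}\|_\infty,\qquad n^{-1/(2r+1)}d,\qquad d^2,\qquad|(\hat\ell-\ell_m)(e)|$$

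is smaller than $\rho_n$ by a power of $n$. The condition on $\tilde\sigma^2$ in (4) fails with probability $O(n^{-1})$. When it holds, (5) and (13) give

$$\log(\hat h/h_{\rm MISE})=\hat\ell(m)-T+O(|\tilde\sigma^2-\sigma^2|)+o(\rho_n).\tag{A.7}$$

*Size of the modulus.* Let $\gamma\le\beta$. Define $\bar\epsilon_\gamma$ and $\bar\omega_\gamma\ge\omega_\gamma$ by putting $\tau$ in place of $\hat\tau$. Let $g^{\gamma+1/2}=\lambda\bar\epsilon_\gamma$, and substitute

$$u(x)=\lambda^{-1}g^\gamma v_0(x/g),\qquad u(1-x)=\lambda^{-1}g^\gamma v_1(x/g),\qquad0\le x\le\delta_\gamma.$$

This gives

$$\bar\omega_\gamma=\Omega_\gamma\lambda^{\alpha_\gamma-1}\bar\epsilon_\gamma^{\,\alpha_\gamma}.\tag{A.8}$$

Here $\Omega_\gamma$ is the value of the rescaled problem. In it both constraints have bound 1, and $v_0$ and $v_1$ live on an interval of length $\delta_\gamma/g\ge c\lambda^{4/7}$. By (A.6), $\Omega_\gamma\le C$. We claim that

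$$\Omega_\gamma\le\Omega(m)+o(1)\qquad\text{as }n\to\infty\text{ and }\gamma\uparrow\beta.\tag{A.9}$$

It suffices to consider sequences along which $A_0$ and $A_1$ converge. Eventually $s_\gamma=s$, and $q_\gamma\to q$. Take nearly maximizing pairs $(v_0,v_1)$, with best constants $b_0,b_1$ and norms $y_x=\|v_x^{(s)}-b_x\|_{q_\gamma}$. By (A.6) and weak compactness, we may pass to a subsequence along which:

- $b_x$, $y_x$, and $v_x^{(j)}(0)$ for $j<s$ all converge;
- $v_x^{(s)}$ converges weakly in $L_{q'}[0,H]$ for all $H<\infty$ and $1<q'<q$.

Then $v_x$ converges locally uniformly. Use the same letters for the limits. Hölder's inequality and lower semicontinuity give $\|v_x^{(s)}-b_x\|_{L_{q'}[0,H]}\le H^{1/q'-1/q}y_x$. Let $q'\uparrow q$ and then $H\to\infty$. With Fatou's lemma, we obtain

$$\|v_x^{(s)}-b_x\|_{L_q(0,\infty)}\le y_x,\qquad\|(y_0,y_1)\|_q\le1,\qquad\sum_xf(x)\|v_x\|_2^2\le1.$$

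By (14), the limiting objective is at most $\kappa\sum_x|A_x|\|v_x\|_2^\alpha y_x^{1-\alpha}$. Hölder's inequality with exponents $t$, $2/\alpha$, and $q/(1-\alpha)$ now proves (A.9).

*Bias.* If $\gamma\le s-1$, then $m^{(s_\gamma)}$ has a bounded Hölder constant of order $1-1/q>0$. Hence $\lambda|m|_\gamma\le n^{-c}$.

If $s-1<\gamma\le\beta$, then Hölder's inequality and the smoothness of $m_0$ give

$$\lambda|m|_\gamma\le\lambda L(2\delta_\gamma)^{\beta-\gamma}+C\lambda\delta_\gamma^{1+1/q_\gamma}\le z_\gamma,\qquad z_\gamma=\lambda L'(2\delta_\gamma)^{\beta-\gamma}.$$

On this range,

$$\log z_\gamma=\log(\lambda L')-(\beta-\gamma)\{\lambda/(2\gamma+1)-\log2\lambda\}.$$

This increases from large negative to large positive values, with slope $O(\lambda)$. Let $\gamma^*$ be the last grid point in the range with $z_\gamma\le1$. The mesh is $\lambda^{-2}$, so $z_{\gamma^*}\to1$.

Because $(\alpha-\alpha_\gamma)/2=(1-\alpha)(\beta-\gamma)/(2\gamma+1)$, (A.8) gives

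$$z_\gamma^{1-\alpha}\bar\omega_\gamma=c'\Omega_\gamma\rho_n\lambda^{O(\beta-\gamma)}.$$

For $s-1<\gamma\le\gamma^*$ we have $\beta-\gamma\le C\lambda^{-1}\log(\lambda/z_\gamma)$. The last factor is therefore at most $\{1+o(1)\}z_\gamma^{-\alpha/2}$, and

$$z_\gamma\bar\omega_\gamma\le\{1+o(1)\}c'\Omega_\gamma z_\gamma^{\alpha/2}\rho_n.$$

If $z_\gamma<1/\lambda$, this is $o(\rho_n)$. Otherwise $\gamma\to\beta$, and (A.9) applies. Thus

$$\max\Big\{\omega_{\gamma^*},\ \max_{s-1<\gamma\le\gamma^*}z_\gamma\omega_\gamma\Big\}\le\{c'\Omega(m)+o(1)\}\rho_n.\tag{A.10}$$

*The successive projections.* Put $\xi_\gamma=\xi(\phi_\gamma)$. For $\gamma\le\beta$ we have $\|\phi_\gamma\|_2\le C\lambda n^{1/2}a_\gamma$. So (9) and (12) give

$$|T_\gamma-\hat\ell(m)|\le(\omega_\gamma-a_\gamma)\lambda|m|_\gamma+\omega_\gamma/(2\lambda)+|\xi_\gamma|.$$

After the visit to $\gamma^*$, the value $T$ lies in that interval, whatever happened earlier. Its distance from $\hat\ell(m)$ is then at most $(1+2/\lambda)\omega_{\gamma^*}+|\xi_{\gamma^*}|$.

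The projection of $T$ onto an interval lies between $T$ and each point of the interval. After a later visit, the error is therefore at most the larger of the previous error and the distance from $\hat\ell(m)$ to the new interval. By the bias bounds, that distance is at most $(|\xi_\gamma|-a_\gamma)_+$, plus $z_\gamma\omega_\gamma$ when $\gamma>s-1$. With (A.10), the final value satisfies

$$|T-\hat\ell(m)|\le\{c'\Omega(m)+o(1)\}\rho_n+|\xi_{\gamma^*}|+\sum_{\gamma<\gamma^*}(|\xi_\gamma|-a_\gamma)_+.\tag{A.11}$$

By (10),

$$\operatorname{var}\xi_\gamma\le\{1+o(1)\}a_\gamma^2/\{2(1-\alpha_\gamma)\lambda\},$$

so $E\xi_{\gamma^*}^2=o(\rho_n^2)$. The summands of $\xi_\gamma$ are $O(\lambda^3n^{-1/6}a_\gamma)$. For $y\ge1$, Bernstein's inequality therefore gives

$$P(|\xi_\gamma|>ya_\gamma)\le2n^{-y(1-\alpha_\gamma)\{1-o(1)\}}.$$

Also $a_\gamma^2\le n^{-\alpha_\gamma+o(1)}$, by (A.8). Integration over $y$ shows that $E(|\xi_\gamma|-a_\gamma)_+^2\le n^{-1+o(1)}$. The sum in (A.11) has at most $\lambda^3$ terms, so its root mean square is $o(\rho_n)$.

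For $0\le a\le1$ and $z\ge0$, we have $\min\{\exp(a+z)-1,1\}\le\exp(a)-1+Cz$. The exceptional events contribute $O(n^{-1})$ to the squared risk. Hence (A.7) and (A.11) give $\mathcal R_n(\hat h,m)\le\{c'\Omega(m)+o(1)\}\rho_n$. Letting $L'\downarrow L$ and $\tau\downarrow I^{-1/2}$ proves (16).

### Derivation of (18)

*Compactly supported functions suffice in (14).* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 beyond 2. Write $\chi_H=\chi(\cdot/H)$. Then

$$\|(v\chi_H)^{(s)}-\chi_Hv^{(s)}\|_q\le C\sum_{j<s}H^{j-s}\|v^{(j)}\|_{L_q[H,2H]}.$$

If $q<\infty$, then (A.6) on distant unit intervals forces $b=0$. The interpolation inequality on $[H,2H]$ bounds the right side by $C(H^{-\beta-1/2}\|v\|_2+\|v^{(s)}\|_{L_q[H,2H]})$, which tends to zero.

If $q=\infty$, then (A.6) shows that the $v^{(j)}$ are bounded, so the right side is $O(1/H)$. Also $|b|\le\|v^{(s)}-b\|_\infty$, since otherwise $v\notin L_2$. By convexity, $\|\chi_Hv^{(s)}-b\|_\infty\le\|v^{(s)}-b\|_\infty$. In both cases the cutoff increases the right side of (14) by at most $o(1)$.

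*Two hypotheses.* Suppose that (18) fails. Then for some $0<C_0<C_*(m_0)$, the maximal risk is at most $C_0\rho_n$ along a subsequence.

Multiplication and dilation allow us to prescribe both norms in (14). Using the equality case of Hölder's inequality, choose compactly supported $v_0,v_1$ and constants $b_0,b_1$ such that

$$\sum_xf(x)\|v_x\|_2^2\le1,\qquad\big\|(\|v_0^{(s)}-b_0\|_q,\ \|v_1^{(s)}-b_1\|_q)\big\|_q\le1,$$

and $\sum_x|A_xv_x^{(p)}(0)|$ is as close to $\Omega(m_0)$ as we wish. For $\zeta<1$, define $g$ and $u_n$ by

$$L^2g^{2\beta+1}=\frac{2\zeta(1-\alpha)\lambda}{nI},\qquad u_n(x)=Lg^\beta\big[v_0(x/g)+v_1\{(1-x)/g\}\big].$$

Choose the signs of $v_0$ and $v_1$ so that the two terms of $\ell_{m_0}(u_n)$ are nonnegative.

If $q<\infty$, let $m_1=m_0$. If $q=\infty$, then $|b_x|\le1$, and we let $m_1=m_0+u_*$. Here $u_*\in C^\infty$ satisfies $|u_*^{(s)}|\le L$, with $u_*^{(s)}=-Lb_0$ near 0 and $u_*^{(s)}=-(-1)^sLb_1$ near 1. By giving $u_*^{(s)}$ a short support, we make $\|u_*\|_{C^{s-1}}$ as small as we wish.

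In either case $m_2=m_1+u_n$ belongs to $\mathcal M$ for large $n$. With $\zeta$ close to 1, we can arrange that $\theta(m_1)>0$ and $\ell_{m_1}(u_n)=C_2\rho_n$ for a constant $C_2>C_0$.

Let $h_1$ and $h_2$ be the optimal bandwidths for $m_1$ and $m_2$ on the same design. We have $\|u_n^{(j)}\|_\infty=O(g^{\beta-j})$ for $j<s$. Apply (5) with $\tilde m=m_2$, $\tilde f=f$, and $\tilde\sigma=\sigma$. With probability tending to 1,

$$\log(h_2/h_1)=-\{C_2+o(1)\}\rho_n.\tag{A.12}$$

*Change of measure.* Let $\mathbb P_1$ and $\mathbb P_2$ be the two laws of the data. By Taylor expansion, $\log\{f_\varepsilon(\varepsilon)/f_\varepsilon(\varepsilon+y)\}$ has mean $Iy^2/2+o(y^2)$ and second moment $O(y^2)$. Under $\mathbb P_2$, therefore, $\log(d\mathbb P_2/d\mathbb P_1)$ has mean at most $\{\zeta+o(1)\}(1-\alpha)\lambda$ and variance $O(\lambda)$. For $\zeta<\zeta'<1$, it follows that

$$d\mathbb P_2/d\mathbb P_1\le n^{\zeta'(1-\alpha)}\tag{A.13}$$

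with $\mathbb P_2$-probability tending to 1.

Take $C_0<C_1<C_2$. Along the subsequence, Markov's inequality gives

$$\mathbb P_2(|\check h/h_2-1|\le C_1\rho_n)\ge1-C_0^2/C_1^2.$$

Intersect this event with (A.12) and (A.13). The intersection has $\mathbb P_1$-probability at least $cn^{-\zeta'(1-\alpha)}$, and on it $|\check h/h_1-1|\ge c\rho_n$. Thus

$$\mathcal R_n(\check h,m_1)^2\ge c\,n^{-1+(1-\zeta')(1-\alpha)}$$

infinitely often. This contradicts (17) at the fixed smooth function $m_1$.

### Derivation of (19) and (20)

*The endpoint kernels.* For $x\in\{0,1\}$, let $Q_x=\sum_{k\le N}P_k^{(p)}(x)P_k$. Then $\int Q_xu=u^{(p)}(x)$ for polynomials $u$ of degree at most $N$. The formula $|P_k^{(p)}(x)|=(2k+1)^{1/2}(k+p)!/\{p!(k-p)!\}$ gives

$$\|Q_x\|_2^2\sim N^{4p+2}/\{(2p+1)(p!)^2\}.$$

The function $(\cdot-x)^rQ_x$ is orthogonal to all polynomials of degree at most $N-r$. Only the terms of $Q_x$ with $k>N-2r$ contribute to its remaining coefficients. Its norm is therefore $O(N^{-1/2}\|Q_x\|_2)$. It follows that $Q_x^2/\|Q_x\|_2^2$ tends weakly to the point mass at $x$. For $\phi=A_1Q_1-A_0Q_0$ and any $N\sim\lambda/(2\log\Lambda)$, we conclude that

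$$(nI)^{-1}\int\phi^2/f=\{V(m)+o(1)\}(\rho_n^*)^2.\tag{A.14}$$

*The limit law.* Bounded subsets of $\mathcal A_\Lambda$ lie in classes of the form (6), so Section 4 applies. The criterion $M$ is unchanged when a constant is added to the mean function. We may thus apply (5) with $e=\tilde m_\Lambda+\int m-m$.

Let $\Pi$ be the $L_2$ projection onto polynomials of degree at most $N$. Such polynomials satisfy the Markov and Nikolskii inequalities

$$\|u^{(j)}\|_\infty\le CN^{2j}\|u\|_\infty\le CN^{2j+1}\|u\|_2.$$

The $k$th Chebyshev coefficient of $m$ is at most $2\|m\|_\Lambda\Lambda^{-k}$ in absolute value, and $\Lambda^{-N}\le n^{-1/2}/\lambda$. Applying the inequalities to the terms of the Chebyshev tail, and to its projection, gives

$$\|(\Pi m-m)^{(j)}\|_\infty=o(N^{2j+1}n^{-1/2}).$$

By (9) and (10), the rest of $e$ is a polynomial of degree at most $N$ with $L_2$ norm $O_P\{(N/n)^{1/2}\}$. Hence $\|e^{(j)}\|_\infty=O_P(N^{2j+3/2}n^{-1/2})$. Then (5) and (9) give

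$$\log(\hat h_\Lambda/h_{\rm MISE})=-\ell_m(e)+o_P(\rho_n^*)=-\xi(\phi)+o_P(\rho_n^*).$$

Integration by parts and the Cauchy–Schwarz inequality give $\operatorname{var}\hat\psi(\varepsilon-y)\ge\{E\hat\psi'(\varepsilon-y)\}^2/I$. Since $\tau>I^{-1/2}$ is arbitrary, (A.5) now shows that $\operatorname{var}Z_i\to1/I$ uniformly in $i$.

On each cell, $\phi$ varies by $O(N^3n^{-2/3}\|\phi\|_2)$. So the first inequality in (A.4) is an asymptotic equality. The summands of $\xi(\phi)$ are uniformly $o(\rho_n^*)$, and (19) follows from (A.14) and Lindeberg's theorem.

*The lower bound.* We may assume that $V(m_0)>0$. Take instead $N=\lfloor(\lambda-4\log\lambda)/(2\log\Lambda)\rfloor$. Let $u_n$ be the positive multiple of $A_1Q_1/f(1)-A_0Q_0/f(0)$ for which $nI\int u_n^2f=1$. The concentration of the $Q_x$ gives

$$\ell_{m_0}(u_n)=\int\phi u_n\sim V(m_0)^{1/2}\rho_n^*.$$

Bernstein's inequality for polynomials on an ellipse gives

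$$\|u_n\|_\Lambda\le\Lambda^N\|u_n\|_\infty\le C\Lambda^NNn^{-1/2}\to0.$$

For bounded $y$, the functions $m_0+yu_n$ thus eventually lie in the set over which (20) takes its supremum. We have $I<\infty$, $\|u_n\|_\infty\to0$, and $I\sum u_n(X_i)^2\to1$ in probability. This family is therefore locally asymptotically normal with unit information.

By (5), uniformly for bounded $y$ and with probability tending to 1,

$$\log\{h_{\rm MISE}(m_0+yu_n)/h_{\rm MISE}(m_0)\}=-\{y+o(1)\}V(m_0)^{1/2}\rho_n^*.$$

Within the family, $h_{\rm MISE}(m_0)$ is a known function of the design. Any selector thus gives the estimate

$$\check y=-\log\{\check h/h_{\rm MISE}(m_0)\}\big/\{V(m_0)^{1/2}\rho_n^*\},$$

and the loss in (20) equals $w\{V(m_0)^{1/2}|\check y-y|\}+o_P(1)$. By the local asymptotic minimax theorem (Hájek 1972), the limiting maximal risk of $\check y$ over $|y|\le H$ is, as $H\to\infty$, at least the risk of a standard normal error. This is (20).
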